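# An Optimal Reduction of Online Forecasting to Convex Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Baby, Zhao and Wang (2021) showed that a strongly adaptive online learner solves total variation denoising. We prove a converse that holds for every convex penalty and at every individual signal. Suppose that a nonexpansive denoiser, which sees all $n$ observations at once, has risk $R$ at a bounded signal. We build a forecaster from the denoiser alone. It predicts each entry before observing it, in adversarial order, with cumulative squared error $O(R\log(en/R))$ at that signal. The logarithm is necessary, and the statement fails for every Lipschitz constant larger than one.

We also determine what can be done efficiently. Polynomially many calls to a proximal denoiser give error $O(\sqrt{nR})$, and dynamic regret of the same order against arbitrary convex Lipschitz losses. If one-way functions exist, no polynomial-time forecaster improves on $\sqrt{nR}$ in general, even when it knows the penalty.

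## 1 Introduction

Total variation (TV) denoising belongs to a large family of estimators. Given $y=\theta+\zeta$ with $\zeta\sim N(0,\sigma^2I_n)$ and a convex penalty $h$, they return

$$
\operatorname{prox}_h(y)=\arg\min_{x\in\mathbb R^n}\ \tfrac12\|x-y\|^2+h(x). \tag{1}
$$

The family contains the fused lasso on any graph, trend filtering, isotonic and convex regression, soft thresholding of wavelet coefficients or singular values, and the lasso fit for any design. The quality of a denoiser $D$ is recorded by its risk function

$$
R_D(\theta)=\mathbb E\|D(\theta+\zeta)-\theta\|^2 .
$$

This function carries more information than a minimax rate. It shows which signals the denoiser adapts to, and by how much.

Baby, Zhao and Wang (2021) connected one member of the family to online learning. Their algorithm, Aligator, predicts each entry of $\theta$ before observing it, and still attains the offline minimax rate over TV balls up to logarithms. They proposed carrying this connection to graphs, higher dimensions and trend filtering. Their experiments also use a stronger benchmark, the fused lasso tuned by an oracle for the signal at hand.

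This suggests a general question. *Can every convex denoiser be matched, signal by signal, by an online forecaster?*

There are reasons to doubt it. A denoiser may estimate early entries entirely from late ones, so its risk says nothing directly about a prefix of the data. There is also no given function class whose entropy could be bounded. For arbitrary denoisers the answer is no: the decoder of a good error-correcting code has almost zero risk, although the first message bits cannot be forecast at all.

We show that the answer is yes for all nonexpansive denoisers, and we find the price. The table gives the best forecasting error that can be guaranteed at signals of risk at most $R$, in the worst case over denoisers. Here $\sigma=1$, $\|\theta\|_\infty\le1$ and $1\le R\le n$.

| Denoiser | Forecaster | Cumulative error |
|---|---|---|
| nonexpansive, or of the form (1) | unrestricted | $\Theta(R\log(en/R))$ |
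| firmly nonexpansive, or of the form (1) | polynomial time | $\Theta(\sqrt{nR})$ |
| $L$-Lipschitz, $1<L\le2$ | unrestricted | $\tilde\Theta(R+(L-1)^2n)$ |

The lower bound in the second row assumes one-way functions and applies to $R\asymp n^\kappa$ for each fixed $\kappa\in(0,1)$. All other bounds are unconditional.

### 1.1 Problem Setup

We use the game of Baby, Zhao and Wang, with the TV constraint removed.

> **Online protocol**
>
> 1. The learner announces a strategy. The adversary then fixes $\theta\in\mathbb R^n$.
> 2. For $t=1,\dots,T$:
>    - the adversary chooses $i_t\in[n]$, possibly depending on the past;
>    - the learner predicts $\hat y_t$;
>    - the learner observes $y_t=\theta_{i_t}+\epsilon_t$, where $\epsilon_t\sim N(0,\sigma^2)$ is fresh noise.

Unless stated otherwise, $T=n$ and each index is queried once. For $S\subseteq[n]$, define

$$
\mathrm{Err}_S(\theta)=\mathbb E\sum_{t:\,i_t\in S}(\hat y_t-\theta_{i_t})^2,\qquad \mathrm{Err}=\mathrm{Err}_{[n]}.
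$$

**Assumption 1.** The signal lies in $K=[-B,B]^n$, and $B$ and $\sigma$ are known.

### 1.2 Notes on novelty and contributions

The first main idea is that the risk of a nonexpansive denoiser bounds a description length. A denoiser given at a *single* noise level determines one distribution $Q$ such that

$$
\mathrm{KL}\big(N(\theta,\sigma^2I)\,\|\,Q\big)\le \frac{R_D(\theta)}{2\sigma^2}\log\frac{4enB^2}{R_D(\theta)}
$$

for all $\theta\in K$ with $R_D(\theta)\le4nB^2$. For a projection onto $k$ dimensions, this is the familiar redundancy $\frac k2\log n$. In general $R_D(\theta)/\sigma^2$ plays the role of the dimension, and it may vary with $\theta$.

The second idea is that a fixed point of the denoiser certifies that a given vector has small correlation with *every* signal of low risk. This certificate gives the efficient forecaster.

The third is a convex penalty, with an efficiently computable proximal map, that hides $\sqrt{nR}$ unpredictable entries at a cost of only $O(R)$ in risk. It shows that the efficient forecaster is optimal.

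### 1.3 Related Work

Earlier online guarantees in this line concern particular structures. These include TV and higher-order TV balls (Baby and Wang, 2019, 2020), and piecewise polynomials and TV balls on grids (Chatterjee and Goswami, 2022). The last paper also gives simultaneous bounds over regions, starting from experts that are already online rules. Reductions from dynamic regret to interval regret measure a comparator by its path length (Baby and Wang, 2021; Wang, Zhao and Zhou, 2026). Our input is an arbitrary offline convex denoiser, and the measure of complexity is its own risk function.

Rakhlin and Sridharan (2014) and Mourtada (2023) describe minimax sequential prediction through the complexity of a specified class. The closest offline-to-online reduction is that of Foster, Han, Qian and Rakhlin (2024). They assume a known class and an oracle that is accurate on every prefix of the data. They obtain a statistically efficient conversion and a general computational barrier. We assume neither a class nor accuracy on prefixes, and we identify the optimal polynomial-time rate. Appendix A credits the techniques we use.

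## 2 Preliminaries

Norms are Euclidean and logarithms are natural. We write $\Pi$ for coordinatewise clipping to $[-B,B]$, and $C,c$ for positive absolute constants.

### 2.1 Nonexpansive denoisers

A map $D$ is *nonexpansive* if it is 1-Lipschitz. It is *firmly nonexpansive* if

$$
\big\langle D(p)-D(p'),\ (p-D(p))-(p'-D(p'))\big\rangle\ge0\quad\text{for all }p,p'. \tag{2}
$$

Firmly nonexpansive maps are nonexpansive.

All penalties below are closed, proper and convex, and may take the value $+\infty$. We use the following standard facts (Bauschke and Combettes, 2017), where $h^*$ is the convex conjugate.

- The map $\operatorname{prox}_h$ is firmly nonexpansive.
- We have $x=\operatorname{prox}_h(y)$ if and only if $y-x\in\partial h(x)$, or equivalently $x\in\partial h^*(y-x)$.
- We have $\operatorname{prox}_h+\operatorname{prox}_{h^*}=I$.

Nonexpansive denoisers also include neural networks trained under that constraint (Sinha et al., 2026).

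### 2.2 Sleeping experts and relative entropy

A sleeping expert gives advice only on some rounds. On the other rounds it is assigned the learner's own prediction; see Adamskiy et al. (2016) for this device.

We use the chain rule and the data processing inequality for relative entropy, its lower semicontinuity under weak convergence, and the variational inequality

$$
\log\int e^{F}d\pi\ \ge\ \int F\,dq-\mathrm{KL}(q\|\pi). \tag{3}
$$

Our bounds involve the nondecreasing function

$$
\Lambda(R)=\int_0^1\min\{4nB^2,R/t\}\,dt .
$$

It equals $R\log(4enB^2/R)$ for $0<R\le4nB^2$, and $4nB^2$ for larger $R$.

## 3 Main Results

### 3.1 Algorithm

Let $D$ be nonexpansive. We turn it into a prior in three steps.

**Raising the noise level.** For $s\ge1$, let $D_s(y)$ be the solution $x\in K$ of

$$
x=\Pi D\big(y/s+(1-1/s)x\big). \tag{4}
$$

The right side is a contraction in $x$, so the solution exists and is unique.

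**Generating data.** For an integer $J$, put $t_j=j/J$ and run the chain

$$
Y_0=0,\qquad Y_{j+1}=Y_j+\frac{b_j(Y_j)}J+\frac{\sigma g_j}{\sqrt J},\qquad 0\le j<J. \tag{5}
$$

Here the $g_j$ are independent standard Gaussian vectors, $b_0=0$, and $b_j(Y)=D_{1/\sqrt{t_j}}(Y/t_j)$ for $j\ge1$. Let $Q_J$ be the law of $Y_J$. The drifts are bounded, so these laws are tight. Let $Q$ be any weak limit point as $J\to\infty$.

**Denoising the generated data.** Let $\pi_D$ be the law of $\Pi D(Y)$ for $Y\sim Q$.

The forecaster is called Caiman (**C**ausal **A**ggregation with the **IM**plicit prior of **A** **N**onexpansive denoiser). It accepts a countable pool of denoisers, each acting on its own region of indices.

> **Caiman**
>
> Inputs: regions $S_k\subseteq[n]$, nonexpansive denoisers $D^k$ on $\mathbb R^{S_k}$, and positive weights $p_k$ summing to one.
>
> 1. An expert is a pair $(k,x)$ with $x\in[-B,B]^{S_k}$. Under the initial distribution $w_1$, draw $k\sim p$ and then $x\sim\pi_{D^k}$. Set $\eta=1/(2\sigma^2+8B^2)$.
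> 2. In round $t$:
>    - expert $(k,x)$ is awake if $i_t\in S_k$;
>    - predict the $w_t$-mean $\hat y_t$ of $x_{i_t}$ conditional on being awake, or $0$ if no expert is awake;
>    - set $a_t(k,x)=x_{i_t}$ for awake experts and $a_t(k,x)=\hat y_t$ for the others;
>    - update $dw_{t+1}\propto e^{-\eta(y_t-a_t)^2}dw_t$.

### 3.2 Performance Guarantees

**Theorem 1.** *Suppose that Assumption 1 holds and each index is queried at most $m$ times. Write $R_k=R_{D^k}(\theta_{S_k})$. For every $\theta$, every adversary and every $k$, Caiman satisfies*

$$
\mathrm{Err}_{S_k}(\theta)\le mR_k+\Big(1+\frac{4B^2}{\sigma^2}\Big)\Big(\Lambda(R_k)+2\sigma^2\log\frac1{p_k}\Big).
$$

*In particular, with one denoiser, no repeated queries and $R=R_D(\theta)\le4nB^2$,*

$$
\mathrm{Err}(\theta)\le R+\Big(1+\frac{4B^2}{\sigma^2}\Big)R\log\frac{4enB^2}{R}. \tag{6}
$$

*Proof sketch.* At noise level $s\sigma$, the map $D_s$ has risk at most $s^2R_D(\theta)$. So the drift in (5) estimates $\theta$ with squared error at most $R_D(\theta)/t$ at time $t$. Integrating over $t$ bounds the relative entropy to $Q$. Exponential weights converts this into a forecasting bound in any order. ∎

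The next theorem shows that neither the bound nor its hypothesis can be substantially improved. It already holds for the order $i_t=t$.

**Theorem 2.**

*(a) Let $k$ divide $n$. There are a proximal denoiser and a set $\Theta\subseteq K$, on which its risk is $R=k\sigma^2$, such that every forecaster has*

$$
\sup_{\theta\in\Theta}\mathrm{Err}(\theta)\ge\max\Big\{R\log\Big(1+\frac{nB^2}{\pi^2R}\Big),\ \frac{B^2}{\sigma^2}R\Big\}.
$$

*(b) Let $B=\sigma=1$ and $0<\gamma\le1$. There are a $(1+\gamma)$-Lipschitz denoiser and a set $\Theta\subseteq K$, on which its risk is at most $8ne^{-\gamma^2n/64}$, such that every forecaster has $\sup_\Theta\mathrm{Err}\ge\lfloor\gamma^2n/64\rfloor$.*

**Remark 3.** By part (a), the bound (6) has the optimal order when $B\asymp\sigma$. Its leading constant is also optimal as $B/\sigma\to0$ and $nB^2/R\to\infty$.

**Remark 4.** If $D$ is $L$-Lipschitz with $L>1$, then $D/L$ is nonexpansive and has risk at most $2R_D(\theta)+2(L-1)^2nB^2$. Theorems 1 and 2 therefore give the third row of the table. For any fixed $L>1$, exponentially small offline risk is compatible with linear online error.

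**Remark 5.** The term $mR_k$ is needed. Take $D=0$, give the entries independent uniform values $\pm\sigma/\sqrt m\in[-B,B]$, and query each index $m$ times. Then $R=n\sigma^2/m$. Each of the $mn$ rounds has Bayes error at least $c\sigma^2/m$, for a total of at least $cmR$.

### 3.3 Forecasting in polynomial time

Caiman computes posterior means, which may be expensive. The next algorithm uses only evaluations of $D$.

Set $\alpha=\sigma/(61n(B+\sigma))$. For $v\in\mathbb R^n$, start from $u=0$ and repeat

$$
u\leftarrow(1-\alpha)\Pi D(u+v)
$$

exactly $\lceil\alpha^{-1}\log(1/\alpha)\rceil$ times. Call the result $u(v)$, and put

$$
x(v)=D(u(v)+v),\qquad \Phi(v)=\langle v,x(v)\rangle .
$$

For $\xi\in\{\pm1\}^n$ and $g\sim N(0,I_n)$, define

$$
v(\xi,g)=\tfrac\sigma2\big(\xi_i|g_i|\big)_{i\le n},\qquad \Psi(\xi)=\frac{\sqrt{2\pi}}\sigma\,\mathbb E_g\Phi(v(\xi,g)).
$$

> **Signed Caiman**
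>
> In round $t$:
>
> 1. Let $\xi'$ agree with the recorded signs $\xi_{i_1},\dots,\xi_{i_{t-1}}$ and be uniform on the remaining coordinates.
> 2. Estimate $\mu_t=\mathbb E[\xi'_{i_t}\Psi(\xi')]$ by the Monte Carlo average $\hat\mu_t$ over $\lceil Cn^4(1+\sigma/B)^2\rceil$ independent draws of $(\xi',g)$.
> 3. Predict $\hat y_t=\Pi\hat\mu_t$, and record $\xi_{i_t}=\operatorname{sign}(y_t-\hat\mu_t)$.

**Theorem 6.** *Let $D$ be firmly nonexpansive. Signed Caiman uses a number of calls to $D$ and arithmetic operations that is polynomial in $n+B/\sigma+\sigma/B$. For every $\theta\in K$ and every adversarial order,*

$$
\mathrm{Err}(\theta)\le\frac{9(\sigma+2B)^2}{\sigma}\sqrt{nR_D(\theta)}+3B(\sigma+2B).
$$

*Proof sketch.* Inequality (2) shows that $\Psi(\xi)$ nearly dominates $\langle\xi,\theta\rangle$ for every $\xi$. The same inequality, applied to half of a Gaussian noise vector, shows that $\Psi$ has a small mean under uniform signs. The numbers $\mu_t$ are the coefficients of the Doob martingale of $\Psi$, so these two facts bound the regret. ∎

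The gap between Theorems 1 and 6 cannot be closed.

**Theorem 7.** *Assume that there are one-way functions secure against polynomial-size circuits. Let $B=\sigma=1$ and fix a rational $\kappa\in(0,1)$. For all large $n$ there are a convex penalty $h_n$ and a set $\Theta_n\subseteq K$ with the following properties.*

1. *The map $\operatorname{prox}_{h_n}$ is computable in time polynomial in $n$, the input length and the number of bits of accuracy.*
2. *Its risk is at most $Cn^\kappa$ on $\Theta_n$.*
3. *In the order $i_t=t$, every polynomial-time forecaster has $\sup_{\Theta_n}\mathrm{Err}\ge cn^{(1+\kappa)/2}$ for all sufficiently large $n$.*

The penalty is public, and the forecaster may depend on it. On the same signals, Caiman has error $O(n^\kappa\log n)$.

## 4 Extensions

**Oracle tuning on every region.** Mixing over tuning parameters and regions adds only logarithmic terms.

**Corollary 8.** *Let $\mathcal H$ be a finite list of pairs $(S,h)$, where $h$ is a convex penalty on $\mathbb R^S$. Let $R_{S,h,\lambda}$ be the risk of $\operatorname{prox}_{\lambda h}$ at $\theta_S$. A single forecaster satisfies, for all $\theta\in K$, $(S,h)\in\mathcal H$ and $\lambda>0$,*

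$$
\mathrm{Err}_S(\theta)\le C\Big(1+\frac{B^2}{\sigma^2}\Big)\Big[(R_{S,h,\lambda}+\sigma^2)\log\Big(e+\frac{nB^2}{\sigma^2}\Big)+\sigma^2\log\big(n|\mathcal H|(2+|\log\lambda|)\big)\Big].
$$

For example, take all intervals, each with the TV penalty. On every interval, the forecaster is within logarithmic factors of the fused lasso that sees the whole interval and is tuned for the true signal there. For queries without repetition, the classical fused lasso bound (Mammen and van de Geer, 1997) then recovers the $\tilde O(n^{1/3})$ rate of Aligator on TV balls. Every risk bound for any other estimator of the form (1) transfers in the same way, including bounds that hold only at particular signals.

**Adversarial losses.** Signed Caiman does not need a noise model. Suppose that round $t$ ends with the adversary revealing a convex $G$-Lipschitz loss $\ell_t$ on $[-B,B]$. The parameter $\sigma$ is now only the noise level at which $R_D$ is defined.

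**Corollary 9.** *Let $D$ be firmly nonexpansive. With a different rule for recording signs, Signed Caiman satisfies, for every $\theta\in K$,*

$$
\mathbb E\sum_{t=1}^n\big[\ell_t(\hat y_t)-\ell_t(\theta_{i_t})\big]\le 6G\Big(1+\frac{2B}\sigma\Big)\sqrt{nR_D(\theta)}+2GB .
$$

Thus a proximal denoiser yields sublinear dynamic regret against every bounded sequence that it denoises consistently.

**Benign orders.** When the denoiser is available only as a black box, the square-root barrier is unconditional. It persists when the order is random or is chosen by the learner.

**Proposition 10.** *Let $B=\sigma=1$, $1\le r\le\sqrt n$ and $\lambda=1+\sqrt{6\log n}$. Consider a forecaster that chooses the order and makes at most $\frac18e^{r^2/(8\lambda^2)}$ calls to an otherwise unknown proximal denoiser. There are such a denoiser $D$ and a signal $\theta\in K$ with*

$$
R_D(\theta)\le r^2+C,\qquad \mathrm{Err}(\theta)\ge\tfrac12\big\lfloor r\sqrt n/(2\lambda)\big\rfloor .
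$$

## 5 Concluding Discussion

For bounded signals, whatever adaptivity a convex denoiser has is also available online, in any order, at a logarithmic cost. Under a polynomial time limit, the general guarantee becomes the geometric mean of the offline risk and $n$.

These prices are worst cases over denoisers. Particular penalties can admit much faster and more accurate forecasters, as Aligator shows for TV balls, and we have not optimized the polynomial in Theorem 6. Two questions remain open. One is whether Theorem 6 holds for nonexpansive maps that are not firmly nonexpansive. The other is which natural penalties allow the bound of Theorem 1 to be reached efficiently.

## A More on Related Work

That short descriptions imply small risk is classical (Barron and Cover, 1991). Lemma 12 below goes in the opposite direction.

Expressing relative entropy as an integral of estimation errors goes back to Duncan (1970), Guo, Shamai and Verdú (2005) and Weissman (2010). It also underlies likelihood bounds for diffusion models (Kong et al., 2023). Those formulas require estimators at all noise levels, which (4) supplies from a single one. For proximal maps, (4) without clipping is the resolvent identity. Oymak and Hassibi (2013) study the corresponding normalized risk and show that it is largest as the noise vanishes.

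Lemma 13 is the Gaussian calculation behind mirror averaging (Juditsky et al., 2008), combined with sleeping experts. Prediction from the Doob martingale of a potential is due to Cover (1965). Cesa-Bianchi and Shamir (2011) and Rakhlin, Shamir and Sridharan (2012) developed random playout and randomized rounding. Kothari and Livni (2018) relate learning to the refutation of random labels. The new step in Theorem 6 is to obtain the potential from a denoiser and to control it by the risk at one signal.

Blum (1994) gave a cryptographic separation between batch and online learning, and Hazan and Koren (2016) gave an oracle separation. Theorem 7 obtains a separation within convex denoising, at the rate that matches the upper bound.

## B Proofs of Technical Results

### B.1 Proof strategy

Lemma 11 controls the denoiser at higher noise levels, and Lemma 12 converts this into a code length. Lemma 13 converts a code length into forecasting error. Together they prove Theorem 1. Lemmas 14 and 15 establish the certificate and the regret bound behind Theorem 6. The lower bounds are direct constructions.

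### B.2 Lemmas and Proofs

**Lemma 11.** *Let $D$ be nonexpansive. Then $D_s$ is nonexpansive, and for all $\theta\in K$, $\zeta\in\mathbb R^n$ and $s\ge1$,*

$$
\|D_s(\theta+s\zeta)-\theta\|\le s\,\|D(\theta+\zeta)-\theta\|.
$$

*Proof.* If $x=D_s(y)$ and $x'=D_s(y')$, then (4) gives $\|x-x'\|\le\|y-y'\|/s+(1-1/s)\|x-x'\|$. This proves the first claim.

Now let $x=D_s(\theta+s\zeta)$. Then $x=\Pi D(\theta+\zeta+(1-1/s)(x-\theta))$. Since $\Pi\theta=\theta$,

$$
\|x-\theta\|\le\|D(\theta+\zeta)-\theta\|+(1-1/s)\|x-\theta\|.
$$

Rearranging proves the second claim. ∎

**Lemma 12.** *Let $D$ be nonexpansive. For every $\theta\in K$,*

$$
\mathrm{KL}\big(N(\theta,\sigma^2I)\,\|\,Q\big)\le\frac{\Lambda(R_D(\theta))}{2\sigma^2}.
$$

*Consequently, the law $q_\theta$ of $\Pi D(\theta+\zeta)$ satisfies*

$$
\int\|x-\theta\|^2dq_\theta\le R_D(\theta),\qquad \mathrm{KL}(q_\theta\|\pi_D)\le\frac{\Lambda(R_D(\theta))}{2\sigma^2}.
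$$

*Proof.* Write $R=R_D(\theta)$. Consider the chain (5) with every drift $b_j$ replaced by $\theta$, and denote its expectation by $\mathbb E_\theta$. Its endpoint has law $N(\theta,\sigma^2I)$. For $j\ge1$, the vector $Y_j/t_j$ has law $N(\theta,\sigma^2I/t_j)$. Lemma 11 and the diameter of $K$ give

$$
\mathbb E_\theta\|b_j(Y_j)-\theta\|^2\le\min\{4nB^2,R/t_j\}.
$$

The transitions of the two chains are Gaussian with the same covariance $\sigma^2I/J$. By data processing and the chain rule,

$$
\mathrm{KL}\big(N(\theta,\sigma^2I)\|Q_J\big)\le\frac1{2\sigma^2J}\sum_{j=0}^{J-1}\mathbb E_\theta\|b_j(Y_j)-\theta\|^2\le\frac{nB^2/J+\Lambda(R)}{2\sigma^2}.
$$

The last step uses that the integrand defining $\Lambda$ is nonincreasing in $t$.

The subsequence defining $Q$ does not depend on $\theta$. Lower semicontinuity along it proves the first claim for all $\theta$. The remaining claims follow from $\Pi\theta=\theta$ and from data processing under the map $\Pi D$. ∎

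**Lemma 13.** *For every $k$ and every distribution $q$ on $[-B,B]^{S_k}$ that does not depend on the data, Caiman satisfies*

$$
\mathrm{Err}_{S_k}(\theta)\le\mathbb E\int\sum_{t:\,i_t\in S_k}(x_{i_t}-\theta_{i_t})^2\,dq+\frac{\mathrm{KL}(q\|\pi_{D^k})+\log(1/p_k)}\eta .
$$

*Proof.* Define

$$
Z_t=\int\exp\Big(-\eta\sum_{j\le t}\big[(y_j-a_j)^2-(y_j-\hat y_j)^2\big]\Big)dw_1,\qquad Z_0=1.
$$

Condition on the past and on $i_t$. Put $a=a_t-\theta_{i_t}$ and $\bar a=\hat y_t-\theta_{i_t}$. Both lie in $[-2B,2B]$, and $\int a\,dw_t=\bar a$. Integrating out $\epsilon_t$ gives

$$
\mathbb E[Z_t/Z_{t-1}\mid\text{past},i_t]=\int e^{f(a)}dw_t,\qquad f(a)=-\eta(a^2-\bar a^2)+2\eta^2\sigma^2(a-\bar a)^2 .
$$

Let $\nu=\eta-2\eta^2\sigma^2=8\eta^2B^2$, which lies in $(0,\eta)$. Then $f''=-2\nu$ and $f'(a)=-2(\nu a+(\eta-\nu)\bar a)$. On $[-2B,2B]$ we therefore have

$$
(f')^2\le16\eta^2B^2=-f''.
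$$

So $e^f$ is concave there, and Jensen's inequality gives $\int e^{f(a)}dw_t\le e^{f(\bar a)}=1$. It follows that $\mathbb EZ_T\le1$, and hence $\mathbb E\log Z_T\le0$.

Apply (3) to $Z_T$ with the distribution that fixes $k$ and draws $x\sim q$. Its relative entropy to $w_1$ is $\mathrm{KL}(q\|\pi_{D^k})+\log(1/p_k)$. Rounds with $i_t\notin S_k$ contribute zero. In every other round, the conditional mean of $(y_t-a_t)^2-(y_t-\hat y_t)^2$ is

$$
(x_{i_t}-\theta_{i_t})^2-(\hat y_t-\theta_{i_t})^2.
$$

Taking expectations and rearranging proves the lemma. ∎

For the next two lemmas, let $D$ be firmly nonexpansive and fix $\theta\in K$. Put $\rho=B\sqrt n$ and $r=\sqrt{R_D(\theta)}$. Let $\bar\Psi$ be the mean of $\Psi$ under uniform signs.

**Lemma 14.** *If $r\le\rho$, then for every $\xi\in\{\pm1\}^n$,*

$$
\langle\xi,\theta\rangle-\Psi(\xi)+\bar\Psi\le6(1+2B/\sigma)\,r\sqrt n+B .
$$

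*Proof.* Fix $v$ and abbreviate $u=u(v)$ and $x=x(v)$. For any $\zeta$, nonexpansiveness gives $\|x-D(\theta+\zeta)\|\le2\rho+\|v\|+\|\zeta\|$. Averaging over $\zeta\sim N(0,\sigma^2I)$ yields

$$
\|x\|\le4\rho+\sigma\sqrt n+\|v\|. \tag{7}
$$

*Step 1: the approximate fixed point.* The iteration defining $u$ is a $(1-\alpha)$-contraction of $K$, and its first step has length at most $\rho$. The prescribed number of iterations gives $\|u-(1-\alpha)\Pi x\|\le\alpha\rho$, and hence $\|u-\Pi x\|\le2\alpha\rho$. Expand

$$
\langle u-x,u-\theta\rangle=\langle\Pi x-x,\Pi x-\theta\rangle+\langle\Pi x-x,u-\Pi x\rangle+\langle u-\Pi x,u-\theta\rangle .
$$

The first term is nonpositive because $\Pi$ is the projection onto $K$. Also $\|\Pi x-x\|\le\|x\|$. By (7),

$$
\langle u-x,u-\theta\rangle\le\tau(v):=2\alpha\rho\,(6\rho+\sigma\sqrt n+\|v\|). \tag{8}
$$

*Step 2: the basic inequality.* For any $\zeta$, let $e(\zeta)=D(\theta+\zeta)-\theta$, and put $b=u-x$. Apply (2) to $p=u+v$ and $p'=\theta+\zeta$:

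$$
\langle x-\theta-e,\ v-\zeta+b+e\rangle\ge0 .
$$

Since $x-\theta-e=(u-\theta)-(b+e)$, this rearranges to

$$
\langle x-\theta,v-\zeta\rangle\ge\langle e,v-\zeta\rangle-\langle u-\theta,b+e\rangle+\|b+e\|^2 .
$$

Using (8) and $\|u-\theta\|\le2\rho$, we obtain, for all $v$ and $\zeta$,

$$
\langle x(v)-\theta,\ v-\zeta\rangle\ge-\tau(v)-\big(\|v-\zeta\|+2\rho\big)\|e(\zeta)\|. \tag{9}
$$

*Step 3: two uses of (9).* First fix $v$ and average over $\zeta\sim N(0,\sigma^2I)$. By Cauchy–Schwarz,

$$
\langle v,\theta\rangle-\Phi(v)\le\tau(v)+(\|v\|+\sigma\sqrt n+2\rho)\,r. \tag{10}
$$

Next take $v=\zeta/2$, so that $v-\zeta=-v$, and average. This gives

$$
\mathbb E\,\Phi(\zeta/2)\le\mathbb E\,\tau(\zeta/2)+(\sigma\sqrt n/2+2\rho)\,r. \tag{11}
$$

For fixed $\xi$, the vector $v(\xi,g)$ has mean $\sigma\xi/\sqrt{2\pi}$, and its norm has the law of $\|\zeta/2\|$. For uniform $\xi$, the vector itself has the law of $\zeta/2$. Average (10) over $v=v(\xi,g)$, add (11), and multiply by $\sqrt{2\pi}/\sigma$:

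$$
\langle\xi,\theta\rangle-\Psi(\xi)+\bar\Psi\le\frac{\sqrt{2\pi}}\sigma\Big[(2\sigma\sqrt n+4\rho)\,r+\alpha nB(24B+6\sigma)\Big].
$$

Since $2\sqrt{2\pi}<6$ and $24\sqrt{2\pi}<61$, the choice of $\alpha$ completes the proof. ∎

**Lemma 15.** *If $r\le\rho$, then for any rule used to record the signs,*

$$
\mathbb E\sum_{t=1}^n\xi_{i_t}(\theta_{i_t}-\hat\mu_t)\le6(1+2B/\sigma)\,r\sqrt n+2B .
$$

*Proof.* Let $M_t$ be the average of $\Psi$ over all completions of the first $t$ recorded signs. For either value of $\xi_{i_t}$, we have $M_t-M_{t-1}=\xi_{i_t}\mu_t$. Therefore $\sum_t\xi_{i_t}\mu_t=\Psi(\xi)-\bar\Psi$ on every path, however the order was chosen. Lemma 14 thus bounds $\sum_t\xi_{i_t}(\theta_{i_t}-\mu_t)$.

By (7), one Monte Carlo sample has second moment at most

$$
\frac{2\pi}{\sigma^2}\,\mathbb E\big[\|v\|^2(4\rho+\sigma\sqrt n+\|v\|)^2\big]\le Cn^2(B+\sigma)^2 .
$$

With this constant $C$ in the sample size, $\mathbb E|\hat\mu_t-\mu_t|\le B/n$. Summing over the $n$ rounds proves the lemma. ∎

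### B.3 Proofs of the main results

**Proof of Theorem 1.** Apply Lemma 12 to $D^k$ on $[-B,B]^{S_k}$, whose squared diameter is at most $4nB^2$. Use the resulting distribution $q_{\theta_{S_k}}$ in Lemma 13. Each index occurs at most $m$ times, so the first term there is at most $mR_k$. Since $1/\eta=2\sigma^2(1+4B^2/\sigma^2)$, the second term gives the rest of the bound. ∎

**Proof of Theorem 2(a).** Split $[n]$ into $k$ blocks of length $b=n/k$. Let $D$ be the orthogonal projection onto block-constant vectors, which is the proximal map of the indicator of that subspace. Let $\Theta$ consist of the block-constant vectors in $K$. The risk on $\Theta$ is $k\sigma^2$.

Draw the block values independently with density $B^{-1}\cos^2(\pi x/2B)$ on $[-B,B]$. This density has Fisher information $\pi^2/B^2$. By the van Trees inequality (Gill and Levit, 1995), any estimate of a block value from $j$ observations has Bayes risk at least $(j/\sigma^2+\pi^2/B^2)^{-1}$. Observations from other blocks are independent and do not help. The average error is therefore at least

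$$
k\sum_{j=0}^{b-1}\frac{\sigma^2}{j+\pi^2\sigma^2/B^2}\ge k\sigma^2\log\Big(1+\frac{bB^2}{\pi^2\sigma^2}\Big).
$$

This is the first bound. If the block values are instead independent and uniform on $\{\pm B\}$, the first query in each block costs at least $B^2$ on average. This gives the second. ∎

**Proof of Theorem 2(b).** Let $d=\lfloor\gamma^2n/64\rfloor$. By Hoeffding's inequality, at most a fraction $e^{-n/10}$ of the words in $\{\pm1\}^{n-d}$ lie within Hamming distance $n/4$ of a given word. So we can greedily choose $2^d$ words $c_a$, indexed by $a\in\{\pm1\}^d$, at pairwise Hamming distance at least $n/4$. Put $\theta^a=(a,c_a)$ and $\Theta=\{\theta^a\}$. Then $\|\theta^a-\theta^{a'}\|^2\ge n$ for $a\ne a'$.

Define

$$
G_a=\Big\{\theta^a+z:\ |\langle z,\theta^a-\theta^{a'}\rangle|\le\tfrac\gamma4\|\theta^a-\theta^{a'}\|^2\ \text{ for all }a'\Big\}.
$$

If $y\in G_a$ and $y'\in G_{a'}$ with $a\ne a'$, projecting onto $\theta^a-\theta^{a'}$ shows that

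$$
\|y-y'\|\ge(1-\gamma/2)\|\theta^a-\theta^{a'}\|\ge\frac{\|\theta^a-\theta^{a'}\|}{1+\gamma}.
$$

Thus the map sending $G_a$ to $\theta^a$ is well defined and $(1+\gamma)$-Lipschitz. Kirszbraun's theorem extends it to $\mathbb R^n$ with the same constant. Let $D$ be this extension followed by $\Pi$.

A union bound shows that $\theta^a+\zeta\notin G_a$ with probability at most $2^{d+1}e^{-\gamma^2n/32}\le2e^{-\gamma^2n/64}$. The loss never exceeds $4n$, which proves the risk bound.

For uniform $a$, each of the first $d$ entries is a uniform sign independent of the past. Each costs any forecaster at least $1$ on average. ∎

**Proof of Theorem 6.** The operation count follows from the definition of the algorithm. If $r>\rho$, then $\mathrm{Err}\le4nB^2\le4Br\sqrt n$ and the claim holds. So assume $r\le\rho$.

Let $\psi(d)=\mathbb P(|\epsilon_t|\le d)$ and $\Delta=\theta_{i_t}-\hat\mu_t$. Conditionally on everything before $\epsilon_t$,

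$$
\mathbb E[\xi_{i_t}\Delta]=|\Delta|\,\psi(|\Delta|).
$$

Let $d=|\hat y_t-\theta_{i_t}|$, so that $d\le\min\{|\Delta|,2B\}$. The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(\sigma)>2/3$. Hence

$$
|\Delta|\,\psi(|\Delta|)\ge d\,\psi(d)\ge\frac{d^2\,\psi(\sigma+2B)}{\sigma+2B}\ge\frac{2d^2}{3(\sigma+2B)} .
$$

Sum over $t$ and apply Lemma 15. ∎

**Proof of Theorem 7.** We use two published results.

- There is a constant $\beta\in(0,1)$ and a family of codes $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^N$ with $N\le Ck$, polynomial-time encoding, and a polynomial-time decoder $\mathrm{Dec}$ that corrects any $\beta N$ errors (Spielman, 1996).
- Under our assumption, there are polynomial-time generators of any polynomial stretch whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits (Håstad et al., 1999).

*The signals.* Set

$$
k=\lceil n^\kappa\rceil,\quad b=\Big\lfloor\frac n{2N}\Big\rfloor,\quad \ell=Nb,\quad \delta=\frac1{\lceil\sqrt{n/k}\,\rceil},\quad d=\Big\lfloor\frac{\beta\delta\ell}2\Big\rfloor .
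$$

For large $n$, we have $n/4\le\ell\le n/2$ and $c\sqrt{nk}\le d\le n/4$.

Write $w=(w_1,w_2)\in\mathbb R^d\times\mathbb R^{n-d}$. In the second part, choose $N$ disjoint blocks of length $b$. Let $P$ project onto the vectors that are constant on each block and zero outside the blocks.

For a seed $s\in\{0,1\}^k$, let $c_s\in\{\pm1\}^d$ be the first $d$ output bits of the generator. Let $q_s$ be the vector in the range of $P$ with block values $\mathrm{Enc}(s)$, so that $\|q_s\|^2=\ell$. Put $\theta^s=(c_s,q_s)$ and $\Theta_n=\{\theta^s\}$. Each signal is a pseudorandom string followed by an encoding of its seed.

*The penalty.* Define

$$
H_0(w)=\frac{\|Pw_2\|^2}{2\delta},\qquad L_s(w)=\langle\theta^s,w\rangle-\frac{\delta\ell}2 .
$$

Let $H=\max\{H_0,\max_sL_s\}$ on the set $\{\|w_1\|\le\sqrt d\}$, and let $H=+\infty$ elsewhere. Take $h_n=H^*$. Completing the square gives

$$
L_s(w)-H_0(w)=\langle c_s,w_1\rangle-\frac{\|Pw_2-\delta q_s\|^2}{2\delta}. \tag{12}
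$$

*Property 1.* On the domain of $H$ we have $\langle c_s,w_1\rangle\le d$. So if $L_s(w)\ge H_0(w)$, then $\|Pw_2-\delta q_s\|^2\le2\delta d$. Each block on which $Pw_2$ and $q_s$ have different signs contributes at least $b\delta^2$ to this squared norm. There are therefore at most $2d/(b\delta)\le\beta N$ such blocks, and

$$
L_s(w)\ge H_0(w)\quad\Longrightarrow\quad s=\mathrm{Dec}(\text{block signs of }Pw_2). \tag{13}
$$

Thus one decoding identifies the only seed that can attain the maximum. The value and a subgradient of $H$ are computable in polynomial time on its domain.

The function $H(w)+\frac12\|w-y\|^2$ is strongly convex. Its minimizer has norm at most $\|y\|$, because $H$ is minimized at $0$. The ellipsoid method therefore computes $\operatorname{prox}_H(y)$ to any accuracy in polynomial time. Finally, $\operatorname{prox}_{h_n}(y)=y-\operatorname{prox}_H(y)$.

*Property 2.* Fix $s$ and a noise vector $\zeta=(\zeta_1,\zeta_2)$. Let $\zeta_1^\perp$ be the component of $\zeta_1$ orthogonal to $c_s$, and let $w_1$ be its projection onto the ball of radius $\sqrt d$. Let $w_2=(I-P)\zeta_2+\delta q_s$.

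By (12), $L_s(w)=H_0(w)$. By (13), no other seed reaches this value. So $H(w)=L_s(w)$, while $H\ge L_s$ everywhere. This means $\theta^s\in\partial H(w)$, and hence $\operatorname{prox}_{h_n}(\theta^s+w)=\theta^s$.

By nonexpansiveness, the risk at $\theta^s$ is at most

$$
\mathbb E\|\zeta-w\|^2=1+\mathbb E\big(\|\zeta_1^\perp\|-\sqrt d\big)_+^2+N+\delta^2\ell\le N+k+2 .
$$

Here we used $\mathbb E\|\zeta_1^\perp\|\le\sqrt d$ and the Gaussian Poincaré bound $\operatorname{Var}\|\zeta_1^\perp\|\le1$.

*Property 3.* Consider a polynomial-time forecaster, which reads polynomially many bits of each label. We may assume that its predictions lie in $[-1,1]$. Run it for $d$ rounds on a signal that begins with $z\in\{\pm1\}^d$, and let

$$
A(z)=\frac1d\,\mathbb E\sum_{t\le d}\hat y_tz_t .
$$

For uniform $z$ the mean of $A(z)$ is zero, even conditionally on the noise and the forecaster's coins.

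Suppose that $\mathbb E_sA(c_s)>1/4$ for infinitely many $n$. By averaging, we can fix the noise and coins so that this still holds. We then hardwire the coins and the two possible truncated labels for each round. The result is a polynomial-size circuit, and accepting with probability $\frac12(1+\frac1d\sum_t\hat y_tz_t)$ distinguishes $c_s$ from uniform with advantage greater than $1/8$. Since $n$ is polynomial in $k$, this contradicts pseudorandomness.

Hence, for all large $n$,

$$
\mathbb E_s\,\mathrm{Err}(\theta^s)\ge d-2d\,\mathbb E_sA(c_s)\ge d/2\ge cn^{(1+\kappa)/2}. \qquad ∎
$$

### B.4 Proofs of the extensions

**Proof of Corollary 8.** Let $\lambda_j=(1+n^{-1/2})^j$ for $j\in\mathbb Z$. Run Caiman on all the denoisers $\operatorname{prox}_{\lambda_jh}$, with weights at least $1/(3|\mathcal H|(1+|j|)^2)$.

Given $\lambda$, choose $j$ so that $\lambda_j=s\lambda$ with $1\le s\le1+n^{-1/2}$. Then $|j|\le1+2\sqrt n\,|\log\lambda|$.

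If $x=\operatorname{prox}_{\lambda h}(y)$, then $s(y-x)\in s\lambda\,\partial h(x)$, so $x=\operatorname{prox}_{s\lambda h}(y+(s-1)(y-x))$. For $y=\theta_S+\zeta$, nonexpansiveness gives

$$
\|\operatorname{prox}_{\lambda_jh}(y)-x\|\le n^{-1/2}\big(\|\zeta\|+\|x-\theta_S\|\big).
$$

Hence $R_{S,h,\lambda_j}\le(2\sqrt{R_{S,h,\lambda}}+\sigma)^2\le8R_{S,h,\lambda}+2\sigma^2$. Apply Theorem 1, using that $\Lambda$ is nondecreasing and that $\Lambda(R)\le R\,(1+\log_+(4nB^2/R))$. ∎

**Proof of Corollary 9.** If $r>\rho$, the trivial bound $2GnB$ suffices. Otherwise record the signs as follows.

- If $|\hat\mu_t|<B$, take a subgradient $\gamma_t\in[-G,G]$ of $\ell_t$ at $\hat y_t$, and draw $\xi_{i_t}\in\{\pm1\}$ with mean $-\gamma_t/G$.
- If $|\hat\mu_t|\ge B$, set $\xi_{i_t}=-\operatorname{sign}(\hat\mu_t)$.

Convexity in the first case, and the Lipschitz bound in the second, give

$$
\ell_t(\hat y_t)-\ell_t(\theta_{i_t})\le G\,\mathbb E\big[\xi_{i_t}(\theta_{i_t}-\hat\mu_t)\big],
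$$

where the expectation is over $\xi_{i_t}$ alone. Sum over $t$ and apply Lemma 15. ∎

**Proof of Proposition 10.** For $\theta\in\{\pm1\}^n$, let $H_\theta(w)=(\langle\theta,w\rangle-r\sqrt n)_+$ on $[-\lambda,\lambda]^n$, and let $H_\theta=+\infty$ elsewhere. Put $D^\theta=\operatorname{prox}_{H_\theta^*}$.

*Risk.* If $w\in[-\lambda,\lambda]^n$ and $\langle\theta,w\rangle=r\sqrt n$, then $\theta\in\partial H_\theta(w)$, so $D^\theta(\theta+w)=\theta$. Given the noise $\zeta$, take

$$
w=\zeta-\frac{\langle\zeta,\theta\rangle}n\theta+\frac r{\sqrt n}\theta,
$$

for which $\mathbb E\|\zeta-w\|^2=1+r^2$. Each coordinate of $w$ is Gaussian, with variance at most one and mean at most one in absolute value. So $w$ leaves the cube with probability at most $2n^{-2}$. On that event use $w=r\theta/\sqrt n$ instead, which contributes $O(1)$ by Cauchy–Schwarz. Nonexpansiveness gives $R_{D^\theta}(\theta)\le r^2+C$.

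*Forecasting error.* Let $\bar y$ denote $y$ clipped to $[-\lambda,\lambda]^n$, and let $D^0(y)=y-\bar y$. Then $D^\theta(y)=D^0(y)$ whenever $\langle\theta,\bar y\rangle\le r\sqrt n$.

Draw $\theta$ uniformly, and run the forecaster with the oracle $D^0$ for $d=\lfloor r\sqrt n/(2\lambda)\rfloor$ rounds. We may assume that its predictions lie in $[-1,1]$. In this run the unobserved entries remain independent uniform signs, so the expected error is at least $d$.

At any oracle call $y$, the observed entries contribute at most $\lambda d\le r\sqrt n/2$ to $\langle\theta,\bar y\rangle$. By Hoeffding's inequality, the other entries contribute more than $r\sqrt n/2$ with probability at most $e^{-r^2/(8\lambda^2)}$. A union bound over the calls shows that the runs with $D^0$ and $D^\theta$ coincide with probability at least $7/8$.

The error in these rounds never exceeds $4d$. So the average error with $D^\theta$ is at least $d-4d/8=d/2$, and some $\theta$ attains this bound. ∎
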